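# Variable Ordering in Stochastic Decision Diagrams: A Sharp Bound for Maximum Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed deterministic decision diagram bounds the same optimal value whichever variable ordering is used to compile it. We determine how far this property extends to stochastic decision diagrams (SDDs) for Hooker's stochastic maximum clique problem, in which vertices are unweighted and edges appear independently with known probabilities. We construct $n$-vertex instances in which reversing the ordering reduces the value of the exact SDD by a factor $(2-o(1))\sqrt{\ln n/\ln\ln n}$. At least half of this factor is attainable when all edges have the same fixed probability $p\in(0,1)$. We then show that the first construction is optimal, including its leading constant. For every instance and every ordering, the expected clique number of the realized graph is at most $(2+o(1))\sqrt{\ln n/\ln\ln n}$ times the value of the exact SDD. Thus, in the worst case, a change of ordering is asymptotically worth as much as perfect information.

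**Keywords:** stochastic decision diagrams · variable ordering · maximum clique problem · value of perfect information

## 1 Introduction

Anyone who compiles a decision diagram for a deterministic optimization problem is free to choose the order of the variables. The choice affects the size of the exact diagram and the strength of a relaxed one, but it leaves the optimal value alone. A bound obtained under one ordering can therefore be compared with a solution obtained under another.

Hooker [9] extended relaxed decision diagrams to stochastic dynamic programming by means of stochastic decision diagrams (SDDs). His test problem is a stochastic maximum clique problem. Edges appear independently with known probabilities, and the vertices are considered one at a time. A policy may attempt to add the current vertex to its clique, and the attempt succeeds if all the necessary edges are present. The objective is the expected size of the final clique. The relaxation theory in [9] treats the ordering as given, while the experiments select it heuristically, as is customary for deterministic diagrams.

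In this problem, however, the ordering determines what a policy knows when it acts, and so it changes the optimal value. We ask how much of the deterministic guarantee survives. If a relaxed SDD is compiled under one ordering, what does its value say about the optimum under another?

We answer this question asymptotically. Let
$$\lambda_n=\sqrt{\frac{\ln n}{\ln\ln n}},$$
where $n$ is the number of vertices. The value of a relaxed SDD becomes a valid bound for all orderings when it is multiplied by $(2+o(1))\lambda_n$, and no asymptotically smaller factor works for all instances. The extremal instances are built from rooted trees, and their two orderings simply sort the vertices by decreasing and by increasing degree. These instances use an edge probability that tends to zero. A variant has gap at least $(1-o(1))\lambda_n$ with any fixed edge probability $p\in(0,1)$, such as the value 0.6 in the running example of [9].

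Most of the work lies in the upper bound, which we prove in a stronger form. Under any ordering, an optimal policy comes within a factor $(2+o(1))\lambda_n$ of a decision maker who sees the whole random graph in advance. This holds for arbitrary edge probabilities, including 0 and 1. It limits what can be gained by optimizing the ordering or by choosing vertices adaptively. It also gives a tight guarantee for the bound obtained by averaging deterministic optima over realizations of the graph.

## 2 Related Work

Ordering heuristics for relaxed diagrams of the deterministic independent set problem are studied in [3,12]. There the ordering influences only the quality of the relaxation. SDDs and the sequential clique problem considered here were introduced in [9]. We know of no earlier bounds on how the optimal value of this problem depends on the ordering.

Bounding a stochastic dynamic program by revealing its random data in advance is the simplest information relaxation [5]. When all vertex pairs have the same fixed probability, the results of Grimmett and McDiarmid [8] show that the greedy policy comes within a factor $2+o(1)$ of this bound. Clique numbers of inhomogeneous random graphs are studied in [4,7,11], for probabilities generated by a kernel or by vertex weights.

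The closest worst-case results are prophet inequalities for downward-closed set systems with independent 0–1 item values. The gap there is $\Omega(\ln n/\ln\ln n)$, by a construction of Babaioff, Immorlica and Kleinberg [2]. Rubinstein [14] proved an upper bound of $O(\ln n)$, which Zhang [15] recently improved to $O(\ln n/\ln\ln n)$. These results do not cover our problem, in which the chance of accepting a vertex depends on the vertices already accepted. Our gap has the order of the square root of theirs. Part (c) of Theorem 1 below adapts the construction in [2].

Our proofs borrow several devices. Letting a policy pretend that it has obtained an item appears in [14]. Randomizing so that each item receives a prescribed probability is familiar from [1]. Bounding a partition function by integrating the mean size of a random set is the occupancy method [6]. Describing a set by first revealing a small part of it goes back to Kleitman and Winston [10], and conditioning on randomly chosen coordinates is used in correlation rounding [13]. The proofs themselves require only elementary properties of entropy.

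## 3 Orderings in the Stochastic Clique Problem

An *instance* assigns a probability $p_{ij}\in[0,1]$ to each pair of vertices in $\{1,\dots,n\}$. The pairs with $p_{ij}>0$ form the *support graph*. The random graph $G$ contains each edge $\{i,j\}$ independently with probability $p_{ij}$. For a vertex set $A$, let
$$p(A)=\prod_{\{i,j\}\subseteq A}p_{ij},\qquad p_i(A)=\prod_{j\in A\setminus\{i\}}p_{ij}.$$
Thus $p(A)$ is the probability that $A$ is a clique of $G$.

The states of the exact SDD are the sets $A$ of vertices accepted so far. At vertex $i$, a policy may skip $i$ or attempt it. An attempt succeeds with probability $p_i(A)$, in which case $i$ is accepted. Under the ordering $1,\dots,n$, the value-to-go satisfies $h_{n+1}=0$ and
$$h_i(A)=\max\Big\{h_{i+1}(A),\ \ p_i(A)\big[1+h_{i+1}(A\cup\{i\})\big]+\big(1-p_i(A)\big)h_{i+1}(A)\Big\}.$$
The optimal value is $h_1(\emptyset)$. We write $V_\sigma$ for the corresponding value under an ordering $\sigma$. By backward induction, a policy that uses randomization and remembers its history cannot earn more than $V_\sigma$. We use such policies freely to bound $V_\sigma$ from below.

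Following [9], a *relaxed SDD* for $\sigma$ has optimal value at least $V_\sigma$. In particular, the exact SDD is a relaxation of itself.

Two other values do not depend on an ordering. The *adaptive value* $V_{\rm ad}$ is the optimum when the policy may choose, at each step, any vertex it has not yet attempted. The *perfect information value* $V_{\rm pi}$ is the expected size of a maximum clique of $G$. For every $\sigma$,
$$1\le V_\sigma\le V_{\rm ad}\le V_{\rm pi}.\tag{1}$$
To see the last inequality, run a policy on $G$, and let an attempt at $i$ succeed when $i$ is adjacent to all accepted vertices. No pair is inspected twice, so the success probabilities are correct, and the result is a clique of $G$.

As an example, let the support graph be a path on three vertices, with probability 0.6 on both edges. If the middle vertex comes first, a policy can accept it and then has two chances to add a neighbor. The value is $2-0.4^2=1.84$. If the middle vertex comes last, there is only one chance, and the value is $1.6$.

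The effect compounds in a deeper tree. Let a root have 4 children, each of which has 8 children, each of which has 12 children. Join each of these 421 vertices to all its ancestors with probability 0.6. If the levels are ordered from the root down, a policy can accept the root and then repeatedly try the children of the last accepted vertex. This earns at least
$$1+q_1+q_1q_2+q_1q_2q_3>3.81,$$
where $q_1=1-0.4^4$, $q_2=1-0.64^8$ and $q_3=1-0.784^{12}$. Under the reverse ordering, the first accepted vertex can be followed only by its ancestors. The value is then that of a complete support graph on four vertices, which is less than $2.43$.

## 4 Instances with a Large Gap

We now generalize the tree example. Fix integers $m\ge1$ and $k\ge3$ and a probability $p\in(0,1)$. Let
$$\beta_t=\big\lceil 2\ln(mk)\,p^{-mt}\big\rceil,\qquad t=1,\dots,k.$$
Form a forest with $k$ levels. Level 1 consists of $\beta_1$ roots, and each vertex on level $t-1$ has $\beta_t$ children. Take $m$ disjoint copies of this forest. A pair of vertices has probability $p$ if the two lie in different copies or one is an ancestor of the other. All other pairs have probability 0. We call this instance $I(m,k,p)$.

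The *downward* ordering lists the levels in the order $1,\dots,k$, and lists each level copy by copy. The *upward* ordering is its reverse. We denote their values by $V_\downarrow$ and $V_\uparrow$.

**Lemma 1.** *For every integer $s\ge1$, the instance $I(m,k,p)$ satisfies*
$$V_\downarrow\ge mk-1,\qquad V_\uparrow\le m+s-1+mk\,p^s.$$
*Its number $N$ of vertices satisfies*
$$\ln N\le \tfrac12 mk(k+1)\ln(1/p)+k\ln\big(3\ln(mk)\big)+\ln(mk).\tag{2}$$

*Proof.* The downward ordering consists of $mk$ rounds, one for each level and copy. In a round on level $t$, attempt the children of the vertex last accepted in that copy (or the roots, if $t=1$) until one is accepted. Stop altogether if none is accepted.

During this round the clique has fewer than $mt$ vertices, and each is joined to each candidate with probability $p$. The round therefore fails with probability at most $\exp(-\beta_tp^{mt})\le(mk)^{-2}$. All rounds succeed with probability at least $1-1/(mk)$, which gives $V_\downarrow\ge mk-1$.

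Now consider any policy for the upward ordering. Call the first vertex accepted in a copy the *entry* of that copy. There are at most $m$ entries. The descendants of an entry precede it in the ordering, so the only other vertices of its copy that can be accepted are its ancestors.

There are at most $mk$ attempts at ancestors of entries, and each is made when the clique is nonempty. At most $s-1$ of them succeed while the clique has fewer than $s$ vertices. Once the clique has $s$ vertices, each succeeds with conditional probability at most $p^s$. This gives the bound on $V_\uparrow$.

Finally, (2) follows from $N\le mk\prod_t\beta_t$ and $\beta_t\le3\ln(mk)\,p^{-mt}$. □

**Theorem 1.** *The following hold as $n\to\infty$.*

(a) *There are $n$-vertex instances with an ordering $\tau$ and its reverse $\sigma$ such that $V_\tau\ge(2-o(1))\lambda_nV_\sigma$.*

(b) *For each fixed $p\in(0,1)$, there are $n$-vertex instances with all $p_{ij}\in\{0,p\}$, and an ordering $\tau$ and its reverse $\sigma$, such that $V_\tau\ge(1-o(1))\lambda_nV_\sigma$.*

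(c) *There are $n$-vertex instances with $V_{\rm pi}\ge(2-o(1))\lambda_nV_{\rm ad}$.*

*Proof.* In each case we give instances, indexed by $k\to\infty$, whose number $N$ of vertices satisfies
$$\ln N\le\big(\tfrac12+o(1)\big)k^2\ln k.\tag{3}$$

For (a), use $I(1,k,p)$ with $p=1/(k\ln k)$. Then (2) implies (3). Lemma 1 with $s=1$ gives $V_\downarrow\ge k-1$ and $V_\uparrow\le1+1/\ln k$. The ratio is at least $(1-o(1))k$.

For (b), use $I(m,k,p)$ with $m=\lceil\ln k/\ln(1/p)\rceil$. Again (2) implies (3). Take $s=\lceil\ln(mk)/\ln(1/p)\rceil$, so that $s=(1+o(1))m$ and $mk\,p^s\le1$. Then $V_\uparrow\le(2+o(1))m$, and the ratio is at least $(1-o(1))k/2$.

For (c), let $p=1/(k\ln k)$. Let the support graph consist of $\lceil p^{-k(k-1)/2}\ln k\rceil$ disjoint complete graphs on $k$ vertices, with probability $p$ on every edge. Then (3) holds. With probability at least $1-1/k$, one of these complete graphs appears in full, so $V_{\rm pi}\ge k-1$. A policy is confined to the component of its first accepted vertex, so $V_{\rm ad}\le1+kp=1+1/\ln k$. The ratio is at least $(1-o(1))k$.

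Now fix $\varepsilon\in(0,1)$ and set $k=\lfloor2(1-\varepsilon)\lambda_n\rfloor$. Since $\ln k=(\frac12+o(1))\ln\ln n$, inequality (3) gives $\ln N\le((1-\varepsilon)^2+o(1))\ln n$. Hence $N\le n$ for large $n$. Add $n-N$ isolated vertices. This changes none of the values, because they are all at least 1 and a clique containing an isolated vertex has size 1. The theorem follows because $\varepsilon$ is arbitrary. □

The orderings in (a) are ones that a standard heuristic would select. If a vertex on level $t$ has $D_t$ descendants, its degree in the support graph is $t-1+D_t$. Since $D_t\ge D_{t+1}+2$, degrees strictly decrease with the level. The two orderings therefore sort by degree, and the proof is unaffected by how ties are broken.

The gap also does not require large diagrams. Each nonempty state consists of a vertex and some of its ancestors, so both exact SDDs have width at most $n2^k=n^{1+o(1)}$.

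## 5 Policies for an Arbitrary Ordering

To prove a matching upper bound, we need policies whose guarantees do not depend on the ordering. In this section and the next, we fix an instance and an ordering $\sigma$, number the vertices in that order, and write
$$V=V_\sigma,\qquad L=\ln(en).$$

Give each pair the *weight* $w_{ij}=\ln(1/p_{ij})\in[0,\infty]$, and let
$$w(A)=\sum_{\{i,j\}\subseteq A}w_{ij},\qquad w_i(A)=\sum_{j\in A\setminus\{i\}}w_{ij}.$$
Then $p(A)=e^{-w(A)}$ and $p_i(A)=e^{-w_i(A)}$. We call $A$ *$d$-light* if $w_i(A)\le d$ for every $i\in A$. Entropy is denoted by $H$ and uses natural logarithms, and we set $0\cdot\infty=0$. For a set $T$, let $T_{-i}=T\setminus\{i\}$.

The first policy imitates an arbitrary random set as far as the success probabilities allow.

**Lemma 2.** *Let $T$ be any random set of vertices, and let $\mu_i=\Pr[i\in T\mid T_{-i}]$. Then*
$$V\ge\sum_{i=1}^n\mathbb E\min\{\mu_i,\ p_i(T_{-i})\}.$$

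*Proof.* Let $T_{<i}=T\cap\{1,\dots,i-1\}$ and $\nu_i(B)=\Pr[i\in T\mid T_{<i}=B]$. The policy maintains its clique $A$ together with an auxiliary set $B\supseteq A$. Both are initially empty.

At vertex $i$, let $g=\min\{\nu_i(B),p_i(B)\}$, and note that $g\le p_i(A)$. The policy attempts $i$ with probability $g/p_i(A)$, or skips it if $g=0$. Thus $i$ is accepted with probability exactly $g$. If it is accepted, it is also added to $B$. Otherwise, it is added to $B$ alone with probability $(\nu_i(B)-g)/(1-g)$.

Given the history, $i$ enters $B$ with probability $\nu_i(B)$. By induction, $B$ has the distribution of $T_{<i}$ when vertex $i$ is reached. Hence
$$V\ge\sum_i\mathbb E\min\{\nu_i(T_{<i}),\ p_i(T_{<i})\}.$$
Now $\nu_i(T_{<i})=\mathbb E[\mu_i\mid T_{<i}]$ and $p_i(T_{<i})\ge p_i(T_{-i})$. Both arguments of the minimum are therefore at least $\mathbb E[\min\{\mu_i,p_i(T_{-i})\}\mid T_{<i}]$. Taking expectations proves the lemma. □

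A suitable choice of $T$ shows that $V$ controls the expected number of cliques in $G$.

**Lemma 3.** *We have $\ln\sum_Ap(A)\le VL$, where the sum is over all vertex sets. Consequently, every random set $T$ satisfies*
$$H(T)\le\mathbb E\,w(T)+VL.\tag{4}$$

*Proof.* Let $Z(z)=\sum_Az^{|A|}p(A)$ for $0<z\le1$. Apply Lemma 2 to the random set that equals $A$ with probability $z^{|A|}p(A)/Z(z)$. For this set,
$$\mu_i=\frac{z\,p_i(T_{-i})}{1+z\,p_i(T_{-i})}\le p_i(T_{-i}).$$
Therefore $V\ge\sum_i\mathbb E\mu_i=\mathbb E|T|=zZ'(z)/Z(z)$. Dividing by $z$ and integrating over $[1/n,1]$ gives
$$\ln Z(1)\le\ln Z(1/n)+V\ln n.$$
Since $Z(1/n)\le(1+1/n)^n\le e$ and $V\ge1$, we obtain $\ln Z(1)\le VL$.

For (4), let $T$ have an arbitrary distribution $q$. We may assume that $\mathbb E\,w(T)$ is finite. By Jensen's inequality,
$$H(T)-\mathbb E\,w(T)=\mathbb E\ln\frac{p(T)}{q(T)}\le\ln Z(1).\qquad□$$

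The second policy works inside a fixed light set. Define
$$\gamma(d)=\begin{cases}e,&\text{if }0\le d\le e\\ d/(\ln d-\ln\ln d),&\text{if }d>e.\end{cases}$$

**Lemma 4.** *Every $d$-light set $A$ has $|A|\le\gamma(d)V$.*

*Proof.* We may assume $d\ge e$. Let $x=1/\gamma(d)$, so that $e^{-dx}=(\ln d)/d\ge x$. We construct a policy that skips all vertices outside $A$ and accepts each vertex of $A$ with probability exactly $x$.

Suppose this has been arranged for the vertices preceding $i\in A$, and let $S$ be the random clique on reaching $i$. By Jensen's inequality,
$$\mathbb E\,p_i(S)\ge\exp\big(-\mathbb E\,w_i(S)\big)\ge\exp\big(-x\,w_i(A)\big)\ge e^{-dx}\ge x.$$
Attempt $i$ with probability $x/\mathbb E\,p_i(S)$, independently of the history. Then $i$ is accepted with probability $x$. The resulting policy earns $x|A|$, and so $x|A|\le V$. □

## 6 The Matching Upper Bound

By a *random clique* we mean a random set, jointly distributed with $G$, that is always a clique of $G$. It may depend on all of $G$ and on additional randomness. If $C$ is a random clique, then $\Pr[C=A]\le p(A)$ for every $A$. Taking logarithms and averaging gives
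$$\mathbb E\,w(C)\le H(C).\tag{5}$$

Lemma 4 bounds the size of a light clique. The next lemma, which is the main step, bounds its expected weight. The idea is to reveal a small random sample of the clique. Vertices that remain unlikely given the sample can be collected by the policy of Lemma 2, so the clique contains few of them. The other vertices are cheap to describe given the sample, so by (5) they cannot carry much weight.

**Lemma 5.** *Let $C$ be a random clique that is always $d$-light, and let $0<\rho<1/3$. Then*
$$\mathbb E\,w(C)\le\frac{V}{1-3\rho}\Big(L+\frac d\rho\Big).$$

*Proof.* Let $R$ contain each vertex independently with probability $\rho$, independently of $(G,C)$, and let $T=C\cap R$. Then
$$\mathbb E\,w(T)=\rho^2\,\mathbb E\,w(C),\qquad \mathbb E\sum_{i\in C}w_i(T_{-i})=2\rho\,\mathbb E\,w(C).\tag{6}$$
Let $y_i=\Pr[i\in C\mid T_{-i}]$. The event $i\in R$ is independent of $(C,T_{-i})$, so $\Pr[i\in T\mid T_{-i}]=\rho y_i$. Define
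$$U=\{i:\ \rho y_i>p_i(T_{-i})\},\qquad C'=C\cap U.$$
Note that $T_{-i}$ determines whether $i\in U$.

We first bound the weight lost in passing from $C$ to $C'$. Applying Lemma 2 to $T$ and retaining only the terms with $i\notin U$, we obtain
$$V\ge\sum_i\mathbb E\big[\rho y_i\mathbf 1_{i\notin U}\big]=\rho\,\mathbb E|C\setminus U|.$$
Removing a vertex from a $d$-light set removes weight at most $d$ and leaves a $d$-light set. Hence
$$\mathbb E\,w(C)\le\mathbb E\,w(C')+dV/\rho.\tag{7}$$

We next bound the weight of $C'$. It is a random clique, so (5) applies. Since entropy is subadditive and conditioning does not increase it,
$$\mathbb E\,w(C')\le H(C')\le H(T)+H(C'\mid T)\le H(T)+\sum_iH\big(\mathbf 1_{i\in C'}\mid T_{-i}\big).\tag{8}$$
Condition on a value of $T_{-i}$. If $i\notin U$, the indicator $\mathbf 1_{i\in C'}$ is zero. If $i\in U$, it equals 1 with probability $y_i$, and its entropy is at most
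$$y_i\ln\frac e{y_i}\le y_i\big(\ln(e\rho)+w_i(T_{-i})\big)\le y_i\,w_i(T_{-i}).$$
Here the first inequality uses the definition of $U$, and the second uses $e\rho<1$. By (6), the sum in (8) is therefore at most
$$\sum_i\mathbb E\big[y_i\,w_i(T_{-i})\big]=\mathbb E\sum_{i\in C}w_i(T_{-i})=2\rho\,\mathbb E\,w(C).$$
Also, (4) and (6) give $H(T)\le\rho^2\,\mathbb E\,w(C)+VL$. Substituting these bounds into (8) and then (7), we obtain
$$\mathbb E\,w(C)\le(2\rho+\rho^2)\,\mathbb E\,w(C)+VL+dV/\rho.$$
The lemma follows because $\mathbb E\,w(C)\le nd/2$ is finite and $2\rho+\rho^2\le3\rho$. □

A maximum clique need not be light. We reach it through a family of cliques that trade size against weight.

**Theorem 2.** *Every $n$-vertex instance and every ordering $\sigma$ satisfy*
$$V_{\rm pi}\le(2+o(1))\,\lambda_nV_\sigma,$$
*where the $o(1)$ term depends only on $n$.*

*Proof.* For each realization of $G$ with positive probability and each $d\ge0$, define
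$$F(d)=\max\{d|A|-w(A):\ A\text{ is a clique of }G\},$$
where the empty clique is allowed. Let $C_d$ be a maximizer, with ties broken by a fixed rule. Deleting $i$ from $C_d$ changes the objective by $w_i(C_d)-d$, which cannot be positive. Thus $C_d$ is a random clique that is always $d$-light.

The function $F$ is continuous and piecewise linear, and $F(0)=0$. Except at finitely many points,
$$F'(d)=|C_d|,\qquad\Big(\frac{F(d)}d\Big)'=\frac{w(C_d)}{d^2}.\tag{9}$$
Take $0<a<b$ and $0<\rho<1/3$, and let $\Gamma(a)=\int_0^a\gamma(t)\,dt$. The first identity in (9) and Lemma 4 give
$$F(a)\le V\,\Gamma(a).\tag{10}$$
The second identity and Lemma 5 give
$$\frac{\mathbb EF(b)}b-\frac{\mathbb EF(a)}a=\int_a^b\frac{\mathbb E\,w(C_t)}{t^2}\,dt\le\frac V{1-3\rho}\Big(\frac La+\frac1\rho\ln\frac ba\Big).\tag{11}$$

It remains to compare $F(b)/b$ with the clique number. Let $K$ be a maximum clique of $G$, chosen by a fixed rule, and let $q_i=\Pr[i\in K]$. Then $\sum_iq_i=V_{\rm pi}\ge1$. By (5), subadditivity of entropy, and concavity,
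$$\mathbb E\,w(K)\le H(K)\le\sum_iq_i\ln\frac e{q_i}\le V_{\rm pi}\ln\frac{en}{V_{\rm pi}}\le V_{\rm pi}L.$$
Since $F(b)\ge b|K|-w(K)$, we have $\mathbb EF(b)/b\ge(1-L/b)V_{\rm pi}$. Together with (10) and (11), this yields
$$\Big(1-\frac Lb\Big)\frac{V_{\rm pi}}V\le\frac{\Gamma(a)}a+\frac1{1-3\rho}\Big(\frac La+\frac1\rho\ln\frac ba\Big).\tag{12}$$

For large $n$, choose
$$a=\sqrt{L\ln L},\qquad b=L^2,\qquad\rho=1/\ln L.$$
Because $\gamma(t)\sim t/\ln t$, we have $\Gamma(a)\sim a^2/(2\ln a)$. Since $2\ln a\sim\ln L$, it follows that $\Gamma(a)/a\sim\lambda_n$. Also $L/a\sim\lambda_n$, while $\rho^{-1}\ln(b/a)\le2\ln^2L=o(\lambda_n)$. Finally, $L/b$ and $\rho$ tend to zero. Substitution into (12) proves the theorem. □

Combining the two theorems with (1) determines the worst cases.

**Corollary 1.** *Over all $n$-vertex instances and all orderings $\sigma,\tau$, the supremum of each of the ratios*
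$$\frac{V_\tau}{V_\sigma},\qquad\frac{V_{\rm ad}}{V_\sigma},\qquad\frac{V_{\rm pi}}{V_\sigma},\qquad\frac{V_{\rm pi}}{V_{\rm ad}}$$
*is $(2+o(1))\lambda_n$. If all $p_{ij}\in\{0,p\}$ for a fixed $p\in(0,1)$, the suprema of the first three ratios lie between $(1-o(1))\lambda_n$ and $(2+o(1))\lambda_n$.*

We can now answer the question about relaxed diagrams.

**Corollary 2.** *Let $r_n$ be the smallest number with the following property. For every $n$-vertex instance and all orderings $\sigma,\tau$, the value $\bar V$ of any relaxed SDD for $\sigma$ satisfies $V_\tau\le r_n\bar V$. Then $r_n=(2+o(1))\lambda_n$.*

*Proof.* Every relaxed SDD for $\sigma$ has $\bar V\ge V_\sigma$, with equality for the exact SDD. Thus $r_n$ is the supremum of $V_\tau/V_\sigma$, and Corollary 1 applies. □

Theorem 2 also gives a guarantee for deterministic bounding methods. Suppose a method, such as a relaxed deterministic diagram, returns an upper bound $u(G)$ on the clique number of each realized graph, and that $\mathbb E\,u(G)\le\alpha V_{\rm pi}$. Then $\mathbb E\,u(G)$, which can be estimated by sampling, bounds $V_\sigma$ for all orderings at once. It exceeds each $V_\sigma$ by a factor of at most $(2+o(1))\alpha\lambda_n$.

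## 7 Conclusion

For the unweighted stochastic maximum clique problem with independent edges, we showed that the variable ordering can change the value of an exact SDD by a factor $(2+o(1))\sqrt{\ln n/\ln\ln n}$ and no more. The same expression gives the worst-case value of perfect information.

This does not affect the validity of a relaxed SDD for the ordering under which it is compiled. It does mean that the ordering should be regarded as part of the model. If a heuristic selects variables by examining the current layer, diagrams of different widths may use different orderings and so bound different quantities. We have not examined the implementation in [9] and draw no conclusion about its numerical results.

Two questions remain open. One is the leading constant for a fixed edge probability, which Corollary 1 places between 1 and 2. The other is the ratio of $V_{\rm ad}$ to the value of the *best* fixed ordering. This ratio measures what is lost by requiring all nodes in a layer to branch on the same vertex. Theorem 2 bounds it by $(2+o(1))\lambda_n$, but we do not know whether it is bounded by a constant.
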